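# Well-Structured Graph Transformation Systems via Small Predecessors

Claude

*Autonomous unpublished manuscript*

**Abstract.** König and Stückrath showed that the backward search for well-structured transition systems applies to every single-pushout graph transformation system with conflict-free matches. For the subgraph ordering the search is restricted to graphs of bounded path length, and for the induced subgraph ordering edge multiplicities are bounded as well. In particular, coverability within such a class is decidable if the class is closed under rewriting. We give a short proof of their result from Higman's lemma. A single lemma on the locality of rewriting yields compatibility and a size bound on minimal predecessors for both orderings, so no pushout complement has to be constructed. The induced ordering is handled by a counting argument, which works for hypergraphs as well as directed graphs.

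## 1 Introduction

Many safety questions about infinite-state systems ask whether some reachable state lies above a given bad state. For well-structured transition systems (WSTSs) [1,10] this coverability problem is solved by searching backwards from the bad state. Three things must be established first: the order is a well-quasi-order (wqo), it is compatible with the transitions, and a basis of the predecessors of an upward-closed set can be computed.

For graph transformation systems (GTSs) this was done by Joshi and König [13] with the minor ordering, assuming edge contraction rules, and by Bertrand et al. [5] with the subgraph ordering, assuming bounded paths. König and Stückrath [14] unified these results and added the induced subgraph ordering. Their main result has two parts. The first is a coverability theorem for systems whose order is a wqo only on a subset $Q$ of the states [14, Theorem 1]. The second says that this theorem applies to every GTS, under either subgraph ordering and for suitable $Q$ [14, Propositions 3, 4, 6 and 7].

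Their proof applies rules backwards. Each order is represented by a class of partial morphisms, three conditions on that class are verified, and compatibility is shown separately. Minimal pushout complements are then computed by a construction imported from [13], with an additional saturation phase in the induced case. The wqo property comes from an encoding into Ding's theorem [8] for one order, and from an adaptation of Ding's induction for the other.

We prove both parts while applying rules only forwards. Suppose that a step from $G$ produces a graph containing $F$. Keep the match and those nodes and edges of $G$ that pass unchanged into $F$, and discard the rest. The same step still produces $F$, and the size of what is left is bounded independently of $G$. A basis of predecessors can therefore be found by trying all small graphs. The same observation, read from the smaller graph to the larger one, is compatibility.

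For the wqo property we run the classical depth-first search argument once, for subgraphs. We then colour the graphs so that every colour-preserving subgraph is automatically induced. This step does not need the restriction to binary edges made in [14]. The size bound also holds for minors, so all three instances of the framework of [14] are covered.

All proofs are given in Appendix A. The abstract correctness statement for backward steps by pushout complements [14, Proposition 1] is no longer needed, but we prove it in Appendix B for completeness.

## 2 Preliminaries

### 2.1 Well-structured Transition Systems

A quasi-order $\le$ is a *wqo* on a set if every infinite sequence $x_0,x_1,\dots$ in that set has $x_i\le x_j$ for some $i<j$. We write $\uparrow B$ for the set of elements above some member of $B$, and call $B$ a *basis* of $\uparrow B$. We use the following result.

**Higman's lemma [11].** *If $X$ is well-quasi-ordered, then so are the finite lists over $X$, where $(x_1,\dots,x_p)\le(y_1,\dots,y_q)$ means that there are $j_1<\dots<j_p$ with $x_i\le y_{j_i}$ for all $i$.*

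The next two definitions are those of [14].

**Definition 1 (Restricted WSTS).** Let $(S,\Rightarrow)$ be a transition system, $\le$ a quasi-order on $S$, and $Q\subseteq S$ decidable and downward closed. These data form a *$Q$-restricted WSTS* if $\le$ is a wqo on $Q$ and is *compatible*: whenever $s\le t$ and $s\Rightarrow s'$, there is $t'\ge s'$ with $t\Rightarrow^*t'$.

For $P\subseteq S$, let $\mathit{Pred}_P(I)$ be the set of states in $P$ that have a successor in $I$, and let $\Rightarrow_P$ be the restriction of $\Rightarrow$ to $P\times P$. The index is omitted if $P=S$. A state *covers $B$ in $\Rightarrow_P$* if it reaches $\uparrow B$ by zero or more such steps. The *general coverability problem* asks whether $s$ covers $\{t\}$ in $\Rightarrow$. The *restricted* one asks this for $s,t\in Q$ and $\Rightarrow_Q$.

**Definition 2 (Effective pred-basis).** Let $P\subseteq S$ be decidable and downward closed. An *effective $P$-pred-basis* is an algorithm that computes, for $p\in P$, a finite basis $\mathit{pb}_P(p)$ of $\uparrow\mathit{Pred}_P(\uparrow p)$. For $P=S$ it is called an *effective pred-basis*.

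Basis elements outside $P$ are redundant because $P$ is downward closed, so we assume $\mathit{pb}_P(p)\subseteq P$. The *backward search in $P$* from a finite set $B\subseteq P$ computes

$$I_0=B,\qquad I_{j+1}=I_j\cup\bigcup_{p\in I_j}\mathit{pb}_P(p),$$

and stops at the first $m$ with $\uparrow I_m=\uparrow I_{m+1}$.

**Theorem 1 (Coverability problems [14]).** *Consider a $Q$-restricted WSTS whose order is decidable.*

1. *Given an effective pred-basis and $Q=S$, the two coverability problems are the same and are decidable.*
2. *Given an effective $Q$-pred-basis, restricted coverability is decidable provided that $Q$ is closed under $\Rightarrow$.*
3. *Given an effective $Q$-pred-basis, the search in $Q$ stops. Every state in $\uparrow I_m$ covers $B$ in $\Rightarrow$, and no state outside $\uparrow I_m$ covers $B$ in $\Rightarrow_Q$.*
4. *Given an effective pred-basis, if the search in $S$ stops, then $\uparrow I_m$ is exactly the set of states that cover $B$ in $\Rightarrow$.*

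### 2.2 Graph Transformation Systems

Fix a finite set $\Lambda$ of labels, each with an arity $\mathit{ar}(\lambda)\ge0$.

**Definition 3 (Hypergraph).** A *hypergraph*, or simply *graph*, has finitely many nodes and edges. Each edge has a label $\lambda\in\Lambda$ and a sequence of $\mathit{ar}(\lambda)$ nodes, not necessarily distinct. Nodes and edges are called *items*, and $|G|$ is the number of items of $G$. A *morphism* maps nodes to nodes and edges to edges, preserving labels and node sequences.

A *subgraph* is a set of items that contains the nodes of each of its edges. It is *induced* if it also contains every edge all of whose nodes it contains. Isomorphic graphs are regarded as the same state. We write $K\subseteq G$, or $K\unlhd G$, if $K$ is, up to isomorphism, a subgraph or an induced subgraph of $G$. Both orders are decidable by exhaustive search.

An *undirected path* of length $p$ is a sequence $v_0,e_1,v_1,\dots,e_p,v_p$ of distinct items in which $v_{i-1}$ and $v_i$ are nodes of the edge $e_i$.

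**Definition 4 (Graph rewriting).** A *rule* is a partial morphism $r\colon L\rightharpoonup R$, that is, a morphism from a subgraph $\operatorname{dom}r$ of $L$ to $R$. A *match* is a morphism $m\colon L\to G$ that is *conflict-free*: it never identifies an item of $\operatorname{dom}r$ with an item outside $\operatorname{dom}r$. The pair $(r,m)$ rewrites $G$ to the graph $H$ obtained as follows.

1. Delete the items $m(x)$ with $x\notin\operatorname{dom}r$, and all edges that have a deleted node. Call the remainder $G^-$.
2. In the disjoint union of $G^-$ and $R$, identify $m(x)$ with $r(x)$ for all $x\in\operatorname{dom}r$.

A *GTS* is a finite set of rules. Its states are all graphs, and $G\Rightarrow H$ means that one of its rules rewrites $G$ to $H$.

Step 2 makes sense because conflict-freeness gives $m(\operatorname{dom}r)\subseteq G^-$. The two steps are the standard construction of the pushout of $r$ and $m$ (see [9] and [14, Appendix A]), so this is the rewriting relation of [14]. Neither rules nor matches need be injective. Throughout, $\ell$ is an upper bound on $|L|$ for the rules of the given GTS.

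## 3 GTS as WSTS: Small Predecessors

The *context* $C$ of a rewriting step is the set of items of $G^-$ outside $m(L)$. Step 2 does not identify these items with anything, so we regard them as items of both $G$ and $H$. The remaining items of $H$ form the image $\bar R$ of $R$. Thus $H$ is the disjoint union of the subgraph $\bar R$ and the set $C$.

**Lemma 1 (Locality).** *Let $(r,m)$ rewrite $G$ to $H$ with context $C$.*

*(a) Every subgraph $K$ of $G$ that contains $m(L)$ is rewritten by $(r,m)$ to the subgraph $H_K=\bar R\cup(C\cap K)$ of $H$. If $K$ is induced in $G$, then $H_K$ is induced in $H$.*

*(b) If $F$ is a subgraph of $H$, then $K=m(L)\cup(C\cap F)$ is a subgraph of $G$, and $H_K$ contains $F$.*

The graph $K$ in (b) has at most $\ell+|F|$ items. A bound of this kind is all that a backward step requires.

**Definition 5 (Small predecessors).** Let $\sqsubseteq$ be a decidable quasi-order on graphs and $\mathcal P$ a decidable, downward-closed set of graphs. A GTS has *small predecessors in $\mathcal P$* if there is a computable function $b$ with the following property: for all $F\in\mathcal P$ and $G\in\mathit{Pred}_{\mathcal P}(\uparrow F)$ there is $K\in\mathit{Pred}(\uparrow F)$ with $K\sqsubseteq G$ and $|K|\le b(F)$.

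**Procedure 1 (Backward step).** Given $F\in\mathcal P$, list the graphs of $\mathcal P$ with at most $b(F)$ items. Return those that have a successor above $F$.

**Proposition 1.** *In the setting of Definition 5, if a GTS has small predecessors in $\mathcal P$, then Procedure 1 is an effective $\mathcal P$-pred-basis. Conversely, a GTS with an effective $\mathcal P$-pred-basis has small predecessors in $\mathcal P$.*

By the converse, this single condition is at least as general as the conditions on order morphisms and pushout complements in [14].

## 4 Well-quasi Orders for Graph Transformation Systems

Let $\mathcal G_n$ be the set of graphs without undirected paths of length greater than $n$. Let $\mathcal G_{n,k}$ consist of those graphs in $\mathcal G_n$ in which at most $k$ edges share the same label and node sequence. Both sets are decidable and closed under subgraphs.

**Theorem 2 (GTSs as restricted WSTSs).** *Consider any GTS and natural numbers $n,k$.*

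*(a) Ordered by $\subseteq$, it is a $\mathcal G_n$-restricted WSTS with an effective pred-basis and an effective $\mathcal G_n$-pred-basis.*

*(b) Ordered by $\unlhd$, it is a $\mathcal Q$-restricted WSTS with an effective $\mathcal Q$-pred-basis, for every decidable, downward-closed $\mathcal Q\subseteq\mathcal G_{n,k}$.*

*Hence the corresponding cases of Theorem 1 apply.*

Part (a) consists of Propositions 3 and 4 of [14]. When all labels are binary, part (b) gives their Propositions 6 and 7, whether or not oppositely directed edges count as parallel. The theorem follows from Proposition 1 and Propositions 2–5 below.

### 4.1 Subgraph Ordering

The two properties that involve rewriting are the two halves of Lemma 1.

**Proposition 2.** *For every GTS the order $\subseteq$ is compatible, and predecessors are small in every decidable, downward-closed set, with $b(F)=\ell+|F|$.*

We state the wqo property with colours, because this form also settles the induced case.

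**Proposition 3.** *Fix $n$ and a finite set of colours. The graphs of $\mathcal G_n$ with coloured items are well-quasi-ordered by the existence of a colour-preserving injective morphism.*

### 4.2 Induced Subgraph Ordering

A graph in $\mathcal G_{n,k}$ with at most $N$ nodes has at most

$$\beta(N)=k\sum_{\lambda\in\Lambda}N^{\mathit{ar}(\lambda)}$$

edges, where $0^0=1$. It is therefore enough to bound the number of nodes of a predecessor.

**Proposition 4.** *For every GTS the order $\unlhd$ is compatible. Predecessors are small in every decidable, downward-closed subset of $\mathcal G_{n,k}$, with $b(F)=N+\beta(N)$ for $N=\ell+|F|$.*

*Example 1.* Some restriction is necessary here. Take one binary label, the rule that deletes a node, and the empty graph as $F$. The minimal predecessors are the graphs with one node and any number of loops. They form an infinite antichain under $\unlhd$, so there is no finite pred-basis in the set of all graphs.

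For the wqo property we assign each edge of positive arity to one of its nodes, so that no node receives too many. A subgraph in which every node keeps all edges assigned to it cannot have lost such an edge between its nodes.

**Proposition 5.** *The order $\unlhd$ is a wqo on $\mathcal G_{n,k}$.*

The proof of Proposition 4 also covers the negative application conditions discussed in [14], which forbid edges between matched nodes. Such a condition holds in $G$ exactly when it holds in an induced subgraph containing the match.

### 4.3 Minor Ordering

To *contract* an edge along a partition of its positions, remove the edge and merge nodes that occupy positions in a common block. A *minor* is obtained by deleting nodes (with their edges), deleting edges and contracting edges. Every such operation reduces the size, so this order is decidable. Each label and partition determine a *contraction rule*, whose left-hand side is a single edge with distinct nodes.

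**Proposition 6.** *With the minor ordering, every GTS has small predecessors in the set of all graphs, with $b(F)=\ell+|F|$. The ordering is compatible if the GTS contains all contraction rules.*

For finite $\Lambda$ the minor ordering is a wqo on all graphs, by Robertson and Seymour [17] in the form used in [13]. With this fact, Proposition 6 and case 1 of Theorem 1 give the result of [13]: minor coverability is decidable for GTSs that contain all contraction rules. Theorems 1 and 2 do not depend on [17].

## 5 Conclusion

We have derived the decidability results of [14] for the two subgraph orderings from one lemma about rewriting, one argument about forests and a count of edges. Order morphisms, their preservation and closure properties, and the construction of pushout complements all drop out of the proof. The gain is in the proof and not in running time: Procedure 1 is an exhaustive search, and a tool will do better with the directed backward step of [14]. We have not revisited the undecidability result or the experiments of that paper.

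*Related work.* The results reproved here are due to König and Stückrath [14], building on [5,13]. The proof of Theorem 1 is the usual fixed-point argument [1,10], arranged to treat the four cases together. Lemma 1 is an elementary form of the restriction and embedding of derivations familiar from algebraic graph rewriting [9].

Bounding the size of a predecessor is a known idea in parameterized verification. It underlies the small-model argument of [2], and bounded families of candidate graphs are used to compute pred-bases for broadcast networks in [3]. Such bounds are also the usual input to complexity analyses of the backward search; see [4] for upper bounds that include GTSs. Delzanno and Stückrath [6] bound instantiations of quantified rules by the size of the target, but then compute pushout complements as in [14].

The proof of Proposition 3 is the tree-depth proof of Ding's theorem [8], as in [16, Chapter 6], applied to the incidence graph. Meyer [15] uses a related argument for depth-bounded processes. The assignment of edges to nodes in Proposition 5 is the standard degeneracy orientation. The hypergraph case of that proposition was left open in [14], but close variants are known for multigraphs [12] and for relational structures of bounded tree-depth (see the introduction of [7]). Our contribution there is the short reduction to the subgraph ordering.

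## References

1. P. A. Abdulla, K. Čerāns, B. Jonsson, Y.-K. Tsay. General decidability theorems for infinite-state systems. *LICS 1996*, 313–321.
2. P. A. Abdulla, F. Haziza, L. Holík. All for the price of few. *VMCAI 2013*, LNCS 7737.
3. A. R. Balasubramanian. Parameterized verification of coverability in well-structured broadcast networks. arXiv:1809.03099, 2018.
4. A. R. Balasubramanian, F. Schmidt. The complexity of nested reset counter systems. *LICS 2026*. arXiv:2605.14850.
5. N. Bertrand, G. Delzanno, B. König, A. Sangnier, J. Stückrath. On the decidability status of reachability and coverability in graph transformation systems. *RTA 2012*, LIPIcs 15, 101–116.
6. G. Delzanno, J. Stückrath. Parameterized verification of graph transformation systems with whole neighbourhood operations. *RP 2014*. arXiv:1407.4394.
7. T. Depian, R. Ganian, J. Greilhuber, M. Gründel, S. Wietheger. A uniform algorithm for Strict NP on bounded-treedepth graphs. arXiv:2610.06561, 2026.
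8. G. Ding. Subgraphs and well-quasi-ordering. *J. Graph Theory* 16:489–502, 1992.
9. H. Ehrig, R. Heckel, M. Korff, M. Löwe, L. Ribeiro, A. Wagner, A. Corradini. Algebraic approaches to graph transformation, part II. In *Handbook of Graph Grammars and Computing by Graph Transformation*, vol. 1, ch. 4. World Scientific, 1997.
10. A. Finkel, P. Schnoebelen. Well-structured transition systems everywhere! *Theoret. Comput. Sci.* 256:63–92, 2001.
11. G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2:326–336, 1952.
12. B. Jia. Excluding long paths. arXiv:1503.08258, 2015.
13. S. Joshi, B. König. Applying the graph minor theorem to the verification of graph transformation systems. *CAV 2008*, LNCS 5123, 214–226. Also Technical Report 2012-01, Universität Duisburg-Essen.
14. B. König, J. Stückrath. A general framework for well-structured graph transformation systems. *CONCUR 2014*, LNCS 8704, 467–481. Numbering follows arXiv:1406.4782. Journal version: Well-structured graph transformation systems, *Inform. and Comput.* 252:71–94, 2017.
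15. R. Meyer. On boundedness in depth in the π-calculus. *IFIP TCS 2008*.
16. J. Nešetřil, P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012.
17. N. Robertson, P. Seymour. Graph minors XXIII. Nash-Williams' immersion conjecture. *J. Combin. Theory Ser. B* 100:181–205, 2010.

## A Proofs

### A.1 Well-structured Transition Systems

**Proof of Theorem 1.** Consider the search in $P\in\{Q,S\}$ and put $U_j=\uparrow I_j$, so that

$$U_{j+1}=U_j\cup\uparrow\mathit{Pred}_P(U_j).$$

The stopping test is decidable: it asks whether each element of $I_{j+1}$ lies above an element of $I_j$.

Let $\mathit{Cov}_P$ be the set of states that cover $B$ in $\Rightarrow_P$. If the search stops at $m$, then

$$\mathit{Cov}_P\subseteq U_m\subseteq\mathit{Cov}_S.\tag{1}$$

The first inclusion holds because $U_m$ contains $\uparrow B$ and $\mathit{Pred}_P(U_m)$. For the second, $\mathit{Cov}_S$ contains $\uparrow B$, is closed under predecessors, and is upward closed by compatibility applied along a run. So it contains every $U_j$.

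The search in $Q$ stops. Otherwise choose $q_j\in I_{j+1}\setminus U_j$ for every $j$. For $i<j$ we have $q_i\in I_j$ and hence $q_i\not\le q_j$, contradicting the wqo on $Q$.

Cases 3 and 4 are now (1) for $P=Q$ and $P=S$. If $Q$ is closed under $\Rightarrow$, then $\mathit{Cov}_Q$ and $\mathit{Cov}_S$ agree on $Q$, so testing $s\in U_m$ for $B=\{t\}$ decides restricted coverability. This is case 2, and case 1 is its instance $Q=S$. ∎

### A.2 GTS as WSTS: Small Predecessors

**Proof of Lemma 1.** Only nodes of $m(L)$ are ever deleted or merged. Hence:

> (∗) If a context edge $e$ has in $G$ a node $v\notin m(L)$, then $v\in C$, and $v$ is also a node of $e$ in $H$.

(a) We have $K^-=K\cap G^-$, and Step 2 identifies the same pairs for $K$ as for $G$. So the result for $K$ is $H$ with the items of $C\setminus K$ left out, which is $H_K$. Suppose that $K$ is induced and that an edge $e$ is left out. Then $e$ has a node $v\notin K$ in $G$. By (∗), $v$ is a node of $e$ in $H$ and is left out as well. So $H_K$ is induced.

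(b) By (∗), each node in $G$ of an edge of $C\cap F$ lies in $m(L)$ or in $C\cap F$. So $K$ is a subgraph of $G$, and $H_K=\bar R\cup(C\cap F)$ contains $F$. ∎

**Proof of Proposition 1.** A graph admits finitely many matches, so membership in $\mathit{Pred}_{\mathcal P}(\uparrow F)$ is decidable. There are finitely many graphs of each size. Hence the procedure terminates and returns a subset of $\mathit{Pred}_{\mathcal P}(\uparrow F)$. Every $G\in\mathit{Pred}_{\mathcal P}(\uparrow F)$ lies above a graph $K$ as in Definition 5. This $K$ is in $\mathcal P$ by downward closure, so it is returned.

Conversely, each element of $\mathit{pb}_{\mathcal P}(F)$ lies above a member of $\mathit{Pred}_{\mathcal P}(\uparrow F)$. Find one for each by enumerating all graphs, and let $b(F)$ be the largest size found, or $0$ if the basis is empty. ∎

### A.3 Subgraph Ordering

**Proof of Proposition 2.** Let $K$ be a subgraph of $G$, and let $(r,m)$ rewrite $K$ to $H'$. Then $m$ is also a match in $G$, and Lemma 1(a) gives $G\Rightarrow H\supseteq H_K=H'$. This is compatibility.

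If $G\Rightarrow H\supseteq F$, then Lemma 1(b) gives $K\subseteq G$ with $K\Rightarrow H_K\supseteq F$ and $|K|\le\ell+|F|$. ∎

**Proof of Proposition 3.** Consider finite rooted forests whose vertices carry marks from a fixed finite set. An *embedding* is an injective map that preserves marks, roots and parents. The forests with at most $h$ levels are well-quasi-ordered by embedding, by induction on $h$. For $h=0$ there is only the empty forest. A tree with at most $h+1$ levels consists of a root mark and a forest with at most $h$ levels. An infinite sequence of such trees has an infinite subsequence with constant root mark, so these trees are well-quasi-ordered. Higman's lemma extends this to forests, written as lists of trees.

Now let $G\in\mathcal G_n$. Its *incidence graph* has the items of $G$ as vertices and joins each edge of $G$ to its nodes. A path in the incidence graph has at most $2n+3$ vertices, since dropping at most one item at each end leaves an undirected path of $G$ or nothing. Choose a depth-first spanning forest of the incidence graph. It has at most $2n+3$ levels, and of any two adjacent items one is an ancestor of the other. Mark each item $x$ with:

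- its colour;
- its label if it is an edge, and a special symbol if it is a node;
- all pairs $(j,i)$ such that $x$ has an ancestor $y$ on level $j$ and one of $x,y$ is the $i$-th node of the other.

The marks come from a finite set that does not depend on $G$.

It remains to see that an embedding $f$ between two such forests is a morphism of the graphs. It preserves colours and labels, maps nodes to nodes, and preserves levels and ancestors. Suppose that $v$ is the $i$-th node of $e$. The deeper of these two items carries the pair $(j,i)$, where $j$ is the level of the other. Its image carries the same pair, so $f(v)$ is the $i$-th node of $f(e)$. ∎

### A.4 Induced Subgraph Ordering

**Proof of Proposition 4.** Compatibility follows as in Proposition 2, using the second sentence of Lemma 1(a).

Let $G\in\mathcal G_{n,k}$ and $G\Rightarrow H$, with $F$ an induced subgraph of $H$. Take $K$ from Lemma 1(b), and let $K'$ be the subgraph of $G$ induced by the nodes of $K$. Then $K'\unlhd G$ and $|K'|\le N+\beta(N)$. Moreover $K'\Rightarrow H_{K'}$, and $F\subseteq H_{K'}\subseteq H$ as sets of items. Since $F$ is induced in $H$, it is induced in $H_{K'}$. ∎

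**Proof of Proposition 5.** Suppose that $G\in\mathcal G_{n,k}$ has a node, and let $v$ be the last node of a longest undirected path. An edge at $v$ either lies on this path or has all its nodes on it, since otherwise the path could be extended. So there are at most $d=n+\beta(n+1)$ edges at $v$. Declare $v$ their *owner*, remove $v$ and these edges, and repeat with the remaining graph, which is again in $\mathcal G_{n,k}$.

In the end each edge of positive arity is owned by one of its nodes, and each node owns at most $d$ edges. Colour each node of $G$ by the number of edges it owns. Colour each edge by the first position at which its owner occurs, or by $0$ if it has arity zero.

Take an infinite sequence in $\mathcal G_{n,k}$. Each member has at most $\beta(0)$ edges of arity zero, so after passing to a subsequence all members have equally many. By Proposition 3, some member $G$ is a subgraph of a later member $G'$, with the same colours.

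An edge of $G$ then has the same owner in both graphs, and a node of $G$ owns equally many edges in both. So it owns the same edges in both. Now let $e$ be an edge of $G'$ whose nodes all lie in $G$. Either its owner lies in $G$ or it has arity zero, and in both cases $e$ belongs to $G$. Hence $G\unlhd G'$. ∎

**Proof of Theorem 2.** Propositions 3 and 5 give the wqos, and a wqo on a set is a wqo on each subset. Propositions 2 and 4 give compatibility and small predecessors, and Proposition 1 turns the latter into effective pred-bases. ∎

### A.5 Minor Ordering

**Proof of Proposition 6.** For a set $X$ of edges, each equipped with a partition of its positions, write $H/X$ for the result of contracting them all. The order of contraction does not matter. Deletions can be postponed until after the contractions, so the minors of $H$ are the subgraphs of the graphs $H/X$.

Let $(r,m)$ rewrite $G$ to $H$, and let $F$ be a subgraph of $H/X$. Suppose first that $X$ contains a context edge $e$. This edge is outside $m(L)$ and none of its nodes is deleted, so $m$ induces a conflict-free match in $G/e$. We have $(G/e)^-=G^-/e$, and the identifications made by the rule commute with those made by the contraction. Therefore $G/e\Rightarrow H/e$. As $G/e$ is a minor of $G$, we may replace $G,H,X$ by $G/e,\ H/e,\ X\setminus\{e\}$.

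After finitely many such replacements, $X\subseteq\bar R$. Contracting $X$ then neither removes nor merges context items. Hence $F'=\bar R\cup(C\cap F)$ is a subgraph of $H$, and $F\subseteq F'/X$. By Lemma 1, applied to $F'$, the subgraph $m(L)\cup(C\cap F)$ of $G$ rewrites to $F'$. It has at most $\ell+|F|$ items, as required.

For compatibility, let $K\subseteq G/X$ and $K\Rightarrow H'$. The contraction rules give $G\Rightarrow^*G/X$, and Proposition 2 gives $G/X\Rightarrow H\supseteq H'$ for some $H$. ∎

## B Pushout Complements

This appendix condenses the argument for [14, Proposition 1]. It is not used above.

Let $\mathcal M$ be a class of partial morphisms such that $G'\sqsubseteq G$ holds exactly when $\mathcal M$ contains a morphism $G\rightharpoonup G'$. Call $G$ a *complement for $F$* if there are a rule $r\colon L\rightharpoonup R$ of the GTS, a match $m$ of $r$ in $G$, and $\mu\colon R\rightharpoonup R'$ in $\mathcal M$, such that $F$ is the pushout of $m$ and $\mu\circ r$ and the resulting morphism $R'\to F$ is total. Definitions 8 and 9 of [14] include the following requirements.

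- **(P)** The pushout of a member of $\mathcal M$ along a total morphism belongs to $\mathcal M$.
- **(C)** If $G\Rightarrow H\sqsupseteq F$, then some $G'\sqsubseteq G$ is a complement for $F$.

Let $\mathcal P$ be either the restricting set $\mathcal Q$ or the set of all graphs. The backward step of [14] runs through the finitely many choices of $r$, $\mu$ and $R'\to F$, and returns the minimal complements in $\mathcal P$ for each. It is a hypothesis there that these are finite in number and computable. It is also taken for granted that each complement lies above a minimal one, which is automatic in $\mathcal Q$ and for any well-founded order. The correctness of that step therefore amounts to the following statement.

**Proposition 7.** *Under (P) and (C), the complements for $F$ that lie in $\mathcal P$ form a basis of $\uparrow\mathit{Pred}_{\mathcal P}(\uparrow F)$.*

*Proof.* Let $G$ be a complement by virtue of $r,m,\mu$, and let $(r,m)$ rewrite $G$ to $H$. By the decomposition property of pushouts, $F$ is the pushout of $\mu$ and the total morphism $R\to H$. So $F\sqsubseteq H$ by (P), and $G\in\mathit{Pred}(\uparrow F)$. Conversely, by (C) every graph in $\mathit{Pred}_{\mathcal P}(\uparrow F)$ lies above a complement, and that complement is in $\mathcal P$ by downward closure. ∎
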